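# The Price of a Single Loop in Regularized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many policy evaluations are needed to learn the entropy-regularized Nash equilibrium of a contractive mean-field game when the population moves after every evaluation. Let $\lambda$ be the regularization weight, and let $K$ bound the constants in the assumptions of Xie, Yang, Wang and Minca (2020). We prove that every deterministic single-loop algorithm needs $\lambda^{-2+O(1/K)}/\mathrm{poly}(K)$ exact evaluations. This holds for any prescribed positive lower limit on the population stepsizes, even when the optimal policy and its visitation distribution do not depend on the population. Conversely, fictitious play with suitable stepsizes reaches any accuracy polynomial in $\lambda$ within $\widetilde O(\lambda^{-2})$ iterations. A double loop needs only $O(K^2\log^2(K/\lambda))$ evaluations. It follows that a single-loop error bound $\widetilde O(\lambda^{-\kappa}T^{-p})$ is attainable if and only if $\kappa\ge 2p$. In particular, the exponents in the rates $\lambda^{-1/2}T^{-1/5}$ and $\lambda^{-1/4}T^{-1/9}$ of Xie et al. can be raised to $1/4$ and $1/8$, and no further.

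## 1 Introduction

Mean-field games (MFG) make multi-agent reinforcement learning scalable by replacing a large group of symmetric agents with their state distribution (Huang et al., 2006; Lasry and Lions, 2007). A stationary Nash equilibrium (NE) is a policy together with a population, such that the policy is optimal against the population and leaves it invariant.

Under a contraction condition, the NE can be computed by a *double loop*: freeze the population, solve the resulting Markov decision process (MDP), move the population, and repeat (Guo et al., 2019). Xie et al. (2020) showed that the inner loop can be removed. Their fictitious play algorithm evaluates one policy, takes one policy step, and immediately moves the population. With entropy weight $\lambda$, they bound its error after $T$ iterations by $\widetilde O(\lambda^{-1/2}T^{-1/5})$, and they ask whether the rate can be improved, possibly through time-varying stepsizes.

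The dependence on $\lambda$ matters as much as the dependence on $T$, since regularization can cost an amount of order $\lambda$ in value. A double loop pays only logarithmically for a small $\lambda$. This leads to the following question:

> *Is the polynomial dependence on $1/\lambda$ a feature of one algorithm and its analysis, or must every single-loop algorithm pay it?*

We show that it is unavoidable and that the worst-case exponent is two. In our hard games, each of many states has a hidden better action. The exact Q-function of the current policy ranks the two actions correctly with probability barely above $1/2$, independently across states and iterations. The learner therefore has to estimate the bias of a nearly fair coin, although its evaluations contain no error.

A better action can look worse because it leads to states where the current policy is poor. The difficulty is to arrange this at almost half of the states without changing the optimal policy or its visitation distribution. We place the action gaps on a geometric scale, so that mistakes at each scale hide the better actions at nearby scales. The states are rewired whenever the population moves.

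**Our Contributions.** First, we prove a lower bound of $\lambda^{-2+O(1/K)}/\mathrm{poly}(K)$ iterations for all deterministic single-loop algorithms, with arbitrary memory and adaptive stepsizes (Theorem 1). This separates single and double loops exponentially under identical assumptions. Second, we show that fictitious play with a time-varying stepsize reaches accuracy $\delta$ in $\lambda^{-2}\,\mathrm{poly}(K,\log\frac1{\lambda\delta})$ iterations (Theorem 2). Together these results determine all attainable polynomial rates (Corollary 1), under either set of assumptions of Xie et al. (Theorem 3).

**Related Works.** The closest work is Xie et al. (2020), whose model, assumptions and algorithm we use. Our upper bound refines their two coupled error recursions. Faster rates have since been proved under other hypotheses. Zhang et al. (2023) obtain $\widetilde O(T^{-1/3})$ for finite-horizon graphon games whose rewards and transitions are Lipschitz in total variation. Yardim et al. (2023) prove linear convergence of policy mirror ascent when the regularization exceeds a threshold set by such Lipschitz constants. Zeng et al. (2025) analyze a single-loop actor-critic method under a herding condition, and Zhou et al. (2025) prove exponential convergence of a continuous-time actor-critic flow. These are all upper bounds.

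Among negative results, Cui and Koeppl (2021) show that contraction typically fails without regularization, and Yardim et al. (2024) prove PPAD-completeness for games without contraction. Aydın and Başar (2026) show that slow-fast updating cannot weaken contraction conditions derived from Lipschitz constants alone. We know of no published lower bound on the $\lambda$-dependence of single-loop methods within the contractive class. Learning under changing transitions is known to be hard in general (Abbasi-Yadkori et al., 2013; Zhong et al., 2021). Our MDPs are much more constrained, since they share one optimal policy and one optimal visitation distribution. We borrow three standard devices: resisting oracles (Nemirovski and Yudin, 1983), biased-coin lower bounds (Cesa-Bianchi and Lugosi, 2006), and potential-based reward shaping (Ng et al., 1999).

**Notations.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\mathbb H$ for entropy and $\mathrm{KL}$ for relative entropy. For a transition kernel $P$, we let $Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s')$, and $P^\pi$ is the state transition kernel under policy $\pi$. The symbol $\widetilde O$ hides polynomials in $K$ and in the logarithms of $T$, $1/\lambda$ and $1/\delta$.

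## 2 Background and Preliminaries

This section recalls the setting of Xie et al. (2020).

### 2.1 Mean-Field Games with Mean Embedding

The state space $\mathcal S\subset\mathbb R^d$ is compact, the action space $\mathcal A$ is finite, and the discount factor is $\gamma\in(0,1)$. Let $k$ be a positive definite kernel on $\mathcal S$ with reproducing kernel Hilbert space $\mathcal H$. A population $\mathcal L\in\Delta(\mathcal S)$ is represented by $\mu_{\mathcal L}=\mathbb E_{s\sim\mathcal L}\,k(s,\cdot)$, and $\mathcal M$ is the set of these embeddings. Each $\mu\in\mathcal M$ determines an MDP with rewards $r(s,a,\mu)\in[0,R_{\max}]$ and transition kernel $P_\mu$. If all agents follow $\pi$, the embedding moves in one step to
$$\Gamma_2(\pi,\mu_{\mathcal L})=\mu_{\mathcal L^+},\qquad \mathcal L^+=\mathcal L P^\pi_{\mu_{\mathcal L}}.$$

### 2.2 Entropy Regularization

Fix $\lambda\in(0,1]$. The regularized value functions of $\pi$ at $\mu$ are the unique bounded solutions of
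$$Q^\pi_\mu=r(\cdot,\cdot,\mu)+\gamma P_\mu V^\pi_\mu,\qquad V^\pi_\mu(s)=\langle Q^\pi_\mu(s,\cdot),\pi(\cdot|s)\rangle+\lambda\mathbb H(\pi(\cdot|s)).\tag{1}$$
The unique optimal policy $\pi^\star=\Gamma_1(\mu)$ is characterized by
$$Q^{\pi^\star}_\mu(s,a)=V^{\pi^\star}_\mu(s)+\lambda\log\pi^\star(a|s).\tag{2}$$
Given an initial distribution $\nu_0$, its discounted visitation distribution $\rho_\mu$ is the unique solution of
$$\rho_\mu=(1-\gamma)\nu_0+\gamma\rho_\mu P^{\pi^\star}_\mu.\tag{3}$$
A regularized NE is a pair with $\pi^*=\Gamma_1(\mu^*)$ and $\mu^*=\Gamma_2(\pi^*,\mu^*)$. We put $\rho^*=\rho_{\mu^*}$ and measure errors by
$$D(\pi,\pi')=\mathbb E_{s\sim\rho^*}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1,\qquad \mathrm{Err}(\pi,\mu)=D(\pi,\pi^*)+\|\mu-\mu^*\|_{\mathcal H}.$$

## 3 Single-Loop Algorithms for MFG

The defining feature of a single loop is that the population moves between consecutive policy evaluations.

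**Definition 1.** A *single-loop algorithm* has a minimum stepsize $\underline\beta\in(0,1]$ and an observation accuracy $\zeta>0$. Both may be arbitrary functions of $(K,\lambda,T)$. The algorithm is given $K,\lambda,T,\mathcal S,\mathcal A,k,\gamma,\nu_0$ and the initial embedding $\mu_0$. Iteration $t=0,\dots,T-1$ has three steps.

1. The algorithm chooses a policy $\pi_t$ and receives the entire function $Q^{\pi_t}_{\mu_t}$ exactly.
2. It chooses a policy $\pi_t'$ and a stepsize $\beta_t\in[\underline\beta,1]$, and the population moves to
$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\Gamma_2(\pi'_t,\mu_t).\tag{4}$$
3. It receives an arbitrary element of $\mathcal M$ within distance $\zeta$ of $\mu_{t+1}$.

At the end it outputs a pair $(\widehat\pi,\widehat\mu)$. Every choice is a deterministic function of the inputs and the feedback so far.

This definition allows averaging, momentum, optimism, adaptive stepsizes and unlimited computation. With exact evaluation, it includes the following algorithm.

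> **Algorithm 1 (fictitious play; Xie et al., 2020).** Start from the uniform policy $\pi_0$. In iteration $t$, obtain an estimate $\widehat Q_t$ of $Q^{\pi_t}_{\mu_t}$ and set
> $$\widetilde\pi_{t+1}(\cdot|s)\propto\pi_t(\cdot|s)^{1-\alpha_t\lambda}\exp\big(\alpha_t\widehat Q_t(s,\cdot)\big),\qquad \pi_{t+1}=(1-\eta)\widetilde\pi_{t+1}+\eta/|\mathcal A|.$$
> Then apply (4) with $\pi'_t=\pi_{t+1}$.

## 4 Main Results

We use the five assumptions of Xie et al., with their numbering. The inequalities are required for all policies $\pi,\pi'$ and all $\mu,\mu'\in\mathcal M$.

**Assumption 1.** The kernel $k$ is universal and $k(s,s)\le1$.

**Assumption 2.** $D(\Gamma_1(\mu),\Gamma_1(\mu'))\le d_1\|\mu-\mu'\|_{\mathcal H}$.

**Assumption 3.** $\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_{\mathcal H}\le d_2D(\pi,\pi')$ and $\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|_{\mathcal H}\le d_3\|\mu-\mu'\|_{\mathcal H}$.

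**Assumption 4.** $\|\rho_\mu/\rho^*\|_\infty\le C_\rho$ and $\mathbb E_{\rho_\mu}[(\rho^*/\rho_\mu)^2]\le\overline C_\rho^{\,2}$.

**Assumption 5.** $\|\rho_\mu-\rho_{\mu'}\|_1\le d_0\|\mu-\mu'\|_{\mathcal H}$.

For $K\ge2$, let $\mathcal G(K,\lambda)$ be the class of games that satisfy these assumptions with
$$d_1d_2+d_3\le1-1/K,\qquad \max\Big\{R_{\max},\ \log|\mathcal A|,\ \tfrac1{1-\gamma},\ d_0,\ d_1,\ d_2,\ C_\rho,\ \overline C_\rho\Big\}\le K.$$

This class is easy for a double loop. At a fixed $\mu$, soft policy iteration $\pi^{j+1}\propto\exp(Q^{\pi^j}_\mu/\lambda)$ reduces the sup-norm distance to the optimal Q-function by a factor $\gamma$ per step (Geist et al., 2019; Cen et al., 2022). Hence $O(K\log\frac K{\lambda\delta})$ evaluations give $\Gamma_1(\mu)$ to accuracy $\delta/K^4$ at every state. The map $\mu\mapsto\Gamma_2(\Gamma_1(\mu),\mu)$ is a $(1-1/K)$-contraction, so $O(K^2\log^2\frac K{\lambda\delta})$ evaluations in total give error $O(\delta)$.

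Our main theorem shows that a single loop needs far more. It is proved in Appendix B.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $K\ge10^5$ and*
$$1\le T\le c_0K^{-6}\lambda^{-2+C_0/K}.$$
*For every single-loop algorithm there are two games in $\mathcal G(K,\lambda)$, with the same inputs and a feedback sequence valid for both, such that each of the inequalities*
$$D(\widehat\pi,\pi^*)\ge\frac1{2K},\qquad \|\widehat\mu-\mu^*\|_{\mathcal H}\ge\frac1{2K}$$
*holds in at least one of the games.*

*Both games have two actions, $O(\lambda^{-2}\log^2\frac1\lambda)$ states, the Gaussian kernel, $d_0=d_1=0$ and $C_\rho=\overline C_\rho=1$. If the algorithm uses only the differences $Q(s,a)-Q(s,a')$, as Algorithm 1 does, the rewards can be taken independent of $\mu$.*

We have not optimized the numerical constants. For $K=\log(1/\lambda)$, the lower bound is $\Omega(\lambda^{-2}/\log^6\frac1\lambda)$. The next theorem, proved in Appendix C, matches it up to logarithmic factors.

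**Theorem 2.** *Consider a game in $\mathcal G(K,\lambda)$ and let $\delta\in(0,1/2]$. Suppose that $0\le\widehat Q_t\le2K^2$ and $\mathbb E_{s\sim\rho_{\mu_t}}\|\widehat Q_t(s,\cdot)-Q^{\pi_t}_{\mu_t}(s,\cdot)\|_\infty^2\le\varepsilon^2$ for all $t$. Set*
$$\eta=\beta=\lambda^2\delta^2,\quad B=2K^2+\log\frac{|\mathcal A|}\eta,\quad \alpha_t\equiv\alpha=\frac\lambda{160K^2B^2},\quad N=\Big\lceil\frac{4\log(1/\delta)}{\alpha\lambda}\Big\rceil.$$
*Then Algorithm 1 satisfies $\mathrm{Err}(\pi_T,\mu_T)=\widetilde O(\delta+\varepsilon/\lambda)$ in each of the following cases.*

*(a) $\beta_t\equiv\beta$, and $T\ge N+K\beta^{-1}\log(1/\delta)$. This threshold is $\widetilde O(\lambda^{-2}\delta^{-2})$.*

*(b) $\beta_t=1/2$ when $N+1$ divides $T-t$, $\beta_t=\beta$ otherwise, and $T\ge(N+1)(\lceil2K\log(1/\delta)\rceil+1)$. This threshold is $\widetilde O(\lambda^{-2})$.*

The obstruction is therefore an initial period of about $\lambda^{-2}$ iterations. After it, time-varying stepsizes give an error smaller than any power of $T$.

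To compare with earlier rates, call a pair of positive exponents $(\kappa,p)$ *attainable* if some single-loop algorithm has the following guarantee. For every $K$ there is $C_K$ such that, for all $\lambda$, $T$, $\mu_0$ and games in $\mathcal G(K,\lambda)$,
$$\mathrm{Err}(\widehat\pi,\widehat\mu)\le C_K\big(1+\log(T/\lambda)\big)^{C_K}\,\lambda^{-\kappa}T^{-p}.$$

**Corollary 1.** *The pair $(\kappa,p)$ is attainable if and only if $\kappa\ge2p$. In particular, the best rate with prefactor $\lambda^{-1/2}$ is $\widetilde O(\lambda^{-1/2}T^{-1/4})$, and Algorithm 1 attains it with constant stepsizes.*

The proof is in Appendix D. We read the bound of Xie et al. as uniform in $\lambda$, as their discussion of it does. Their proof absorbs a further term of order $1/\lambda$ into a constant, which Lemma 2 below avoids.

The hard games rely on a feature of the mean-embedded model: Assumption 3 restricts transitions only in the norm of $\mathcal H$. Our transitions vary quickly with $\mu$, but only among states that are close together. Their Lipschitz constant in total variation is $O(KT^2)$ against the classical schedule $\beta_t=1/(t+1)$, and can be exponentially large or worse against other schedules. Theorem 1 thus does not conflict with results that assume this constant is bounded.

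### 4.1 Results under the Weaker Concentrability Assumption

Xie et al. also prove the rate $\widetilde O(\lambda^{-1/4}T^{-1/9})$ in a second setting. There $D$ is replaced, in the assumptions and in the error, by
$$W(\pi,\pi')=\big(\mathbb E_{s\sim\rho^*}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1^2\big)^{1/2},$$
and the first condition of Assumption 4 becomes $\mathbb E_{\rho_\mu}[(\rho_\mu/\rho^*)^2]\le C_\rho^2$.

**Theorem 3.** *In this setting Theorem 1 holds with $W$ in place of $D$, and Theorem 2 holds with error $\widetilde O(\sqrt{\delta+\varepsilon/\lambda})$. A pair $(\kappa,p)$ is again attainable if and only if $\kappa\ge2p$. In particular, the best rate with prefactor $\lambda^{-1/4}$ is $\widetilde O(\lambda^{-1/4}T^{-1/8})$.*

The proof is in Appendix E.

## 5 Conclusion

Under the assumptions of Xie et al., moving the population after every evaluation raises the worst-case number of evaluations from polylogarithmic in $1/\lambda$ to essentially $\lambda^{-2}$. With suitable stepsizes, their algorithm is nearly optimal among deterministic single-loop methods.

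Several questions remain open. Our lower bound does not cover randomized algorithms, or algorithms that evaluate several policies at each population. We also do not know the exact exponent of $\lambda$ for a fixed small $K$, or the best constant-stepsize rate for games that are uniformly Lipschitz in total variation.

# Appendices

## A Technical Lemmas

These lemmas are used only for the upper bounds. In Lemmas 1 and 3 we fix $\mu$ and drop it from the notation. We let $\pi^\star$ be the optimal policy, $\rho$ its visitation distribution, and $\pi$ a policy bounded away from zero. Put
$$G=Q^\pi-\lambda\log\pi,\quad u=V^{\pi^\star}-V^\pi\ge0,\quad \mathrm{kl}(s)=\mathrm{KL}(\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s)),\quad \Phi=\mathbb E_\rho\,\mathrm{kl}.$$
The first lemma is the standard performance difference identity.

**Lemma 1.** *We have $u=\langle G,\pi^\star-\pi\rangle-\lambda\,\mathrm{kl}+\gamma P^{\pi^\star}u$ and $\mathbb E_\rho\langle G,\pi^\star-\pi\rangle\ge\lambda\Phi$.*

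*Proof.* By (1), $u=\langle Q^\pi,\pi^\star-\pi\rangle+\lambda(\mathbb H(\pi^\star)-\mathbb H(\pi))+\gamma P^{\pi^\star}u$. The entropy difference equals $-\langle\log\pi,\pi^\star-\pi\rangle-\mathrm{kl}$, which gives the identity. By (3), $\mathbb E_\rho[u-\gamma P^{\pi^\star}u]=(1-\gamma)\mathbb E_{\nu_0}u\ge0$, which gives the inequality. ∎

**Lemma 2.** *Let $0<\eta\le1/2$, $\ell=\log(|\mathcal A|/\eta)$, and $p,p',q\in\Delta(\mathcal A)$ with $q\ge\eta/|\mathcal A|$. Then $\mathrm{KL}(p\|q)\le\ell$ and*
$$\mathrm{KL}(p\|q)-\mathrm{KL}(p'\|q)\le2\ell\|p-p'\|_1+2\eta.$$

*Proof.* We have $0\le-\log q\le\ell$. This gives the first claim, and bounds the difference by $\ell\|p-p'\|_1+\mathbb H(p')-\mathbb H(p)$. With $\bar p=(1-\eta)p+\eta/|\mathcal A|$,
$$\mathbb H(p')\le-\langle p',\log\bar p\rangle\le-\langle p,\log\bar p\rangle+\ell\|p-p'\|_1\le\mathbb H(p)+2\eta+\ell\|p-p'\|_1.\qquad∎$$

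**Lemma 3.** *Suppose that $G$ and $V^{\pi^\star}$ take values in $[0,B]$, with $B\ge3$, and that $1/(1-\gamma)\le K$. Then*
$$\mathbb E_{s\sim\rho}\mathrm{Var}_{a\sim\pi(\cdot|s)}G(s,a)\le20K^2B^2\Phi.$$

*Proof.* By (3), $\gamma\rho P^{\pi^\star}\le\rho$. Jensen's inequality then gives $\|\gamma P^{\pi^\star}u\|_{L^2(\rho)}\le\sqrt\gamma\|u\|_{L^2(\rho)}$. Lemma 1 and Pinsker's inequality give $0\le u\le B\sqrt{\mathrm{kl}/2}+\gamma P^{\pi^\star}u$. Since $1-\sqrt\gamma\ge1/(2K)$, we obtain $\mathbb E_\rho u^2\le2K^2B^2\Phi$.

By (2), the function $X=G-V^{\pi^\star}$ equals $\lambda\log(\pi^\star/\pi)-\gamma Pu$, and $|X|\le B$. Let $\mathsf d=(\sqrt\pi-\sqrt{\pi^\star})^2$, so that $\sum_a\mathsf d(s,a)\le\mathrm{kl}(s)$.

Where $\pi>4\pi^\star$, we have $\pi X^2\le4B^2\mathsf d$. Elsewhere $y=\sqrt{\pi^\star/\pi}\ge1/2$, so $|\log y|\le2|y-1|$ and
$$\pi X^2\le32\,\mathsf d+8\gamma^2\pi^\star P(u^2).$$
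Summing over actions and averaging over $\rho$ bounds the expected variance by $4B^2\Phi+8\,\mathbb E_\rho u^2\le20K^2B^2\Phi$. ∎

## B Proof of Theorem 1

**Parameters.** Take $c_0=10^{-12}$ and $C_0=20800$. Put
$$h=8/K\le10^{-4},\qquad \gamma=1-h,\qquad L=128,\qquad g_i=\frac{2\lambda}h\,2^{i/L},\qquad w_i=\gamma^{7i}.$$
The hypothesis on $T$ implies $T\lambda^{2-2600h}\le10^{-12}h^6$, and in particular $\lambda\le h^3$. Let $I$ be the largest integer with $g_I\le h/10$. Then $L<I\le L\log_2(1/\lambda)$, $g_I\ge h/20$ and $1/w_I\le\lambda^{-1300h}$. Define
$$b=\frac{24Lg_0}{w_Ig_I},\qquad n=\big\lceil300\,b^{-2}\log(8IT)\big\rceil.$$
These estimates give $\lambda\le b\le122880\,h^{-2}\lambda^{1-1300h}$, and hence
$$b\sqrt T\le h/4.\tag{5}$$

**States and the hidden policy.** The actions are $\pm1$. There are three kinds of states.

- The *core* $\mathcal C$ consists of classes $\mathcal C_1,\dots,\mathcal C_I$ with $n$ states each. A state $s\in\mathcal C_i$ has gap $g(s)=g_i$ and weight $w(s)=w_i/n$.
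- The *entry* state $z$ has gap $g(z)=g_0$ and weight $w(z)=4L$.
- The four *passive* states are two markers $y_{+1},y_{-1}$, a clock $\mathsf c$, and an idle state $o$.

Thus $|\mathcal S|=nI+5=O(\lambda^{-2}\log^2\frac1\lambda)$. Both $\nu_0$ and the initial population $\mathcal L_0$ are uniform on $\{z,\mathsf c\}$. We write $\mathrm{av}_i$ for the average over $\mathcal C_i$.

For a hidden vector $x\in\{\pm1\}^{\mathcal C\cup\{z\}}$, let $\pi^x(a|s)\propto\exp(a\,x_sg(s)/(2\lambda))$, and let $\pi^x$ be uniform at passive states. The probability $q^*(s)=\pi^x(-x_s|s)$ is at most $\exp(-g(s)/\lambda)$. Therefore
$$q^*(s)\le h,\qquad q^*(s)g(s)\le\lambda/2.\tag{6}$$

**Layers.** A *pattern* is a vector $\sigma\in\{\pm1\}^{\mathcal C}$. We call a core state *truthful* if $\sigma_s=1$ and *reversed* otherwise. A pattern is *balanced* if $|\mathrm{av}_i\sigma|\le h/2$ for every $i$.

A balanced pattern defines layers $S_{-1}=\{z\},S_0,\dots,S_I$. Truthful states of class $i$ belong to $S_i$, and reversed states of class $i$ belong to $S_{\max\{i-L,0\}}$. Let $m_j=\sum_{s\in S_j}w(s)$ and $m_{I+1}=0$. Then
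$$L/5\le m_0\le L,\qquad 0<m_j\le\tfrac32w_j\ \ (1\le j\le I),\qquad m_{j+1}\le\gamma^6m_j\ \ (-1\le j\le I).\tag{7}$$
The first claim follows from $m_0=\sum_{i=1}^Lw_i(1-\mathrm{av}_i\sigma)/2$ and $\gamma^{7L}\ge1/2$. For $1\le j\le I$, the mass $m_j$ is within a factor $1\pm h/2$ of $(w_j+w_{j+L}\mathbf 1\{j+L\le I\})/2$. This gives the second claim. It also gives the third for $j\ge1$, since $(1+h/2)/(1-h/2)\le1/\gamma$. The cases $j=-1,0$ follow from the first two claims and $m_{-1}=4L$.

**Transitions.** From any state, the agent is reset to $z$ with probability $h$ and follows a kernel $P_0$ with probability $\gamma$. Call the resulting kernel $P$. Passive states are absorbing for $P_0$.

For the other states, fix numbers $\tau(s)\in[0,1]$. For $s\in S_j$ put $\theta_j=m_{j+1}/(\gamma^2m_j)$ and
$$\theta(s,x_s)=\theta_j\big(1+q^*(s)\tau(s)\big),\qquad \theta(s,-x_s)=\theta_j\big(1-(1-q^*(s))\tau(s)\big).$$
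Under $P_0$, action $a$ at $s\in S_j$ leads with probability $\theta(s,a)$ to a state of $S_{j+1}$, drawn proportionally to $w$. At $z$, it also leads to $y_a$ with probability $1/2$. All remaining probability goes to $o$.

By (6), $0\le\theta(s,a)\le m_{j+1}/(\gamma^3m_j)$. Hence (7) gives $\theta(z,a)\le1/2$ and
$$\theta(s,a)^2\le m_{j+1}/m_j\le1,\tag{8}$$
so the kernel is well defined. The $\pi^x$-average of $\theta(s,\cdot)$ is $\theta_j$. Consequently, *$P^{\pi^x}$ does not depend on $\tau$*. Let $\mathcal P_x$ be the convex hull of the kernels $P$ over all balanced $\sigma$ and all $\tau$.

**Rewards.** For $P\in\mathcal P_x$ and $\phi:\mathcal S\to[-1/5,1/5]$, let $\mathrm{MDP}(P,\phi)$ have transition kernel $P$ and reward
$$r(s,a)=\tfrac12+\lambda\log\pi^x(a|s)+\phi(s)-\gamma P\phi(s,a).\tag{9}$$
Since $0\le-\lambda\log\pi^x\le g_I+\lambda\le1/10$, the reward lies in $[0,1]$. The functions $V=\frac1{2h}+\phi$ and $Q=V+\lambda\log\pi^x$ solve (1) for $\pi^x$ and satisfy (2). So $\pi^x$ is the optimal policy of every such MDP.

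**Step 1: Prescribing the Q-function.** For a policy $\pi$, let $q(s)=\pi(-x_s|s)$. Call $(\pi,\sigma)$ *admissible* if $\sigma$ is balanced and
$$\mathrm{av}_i(q)\ge1/4,\qquad \mathrm{av}_i(q\sigma)\ge b/4\qquad(1\le i\le I).\tag{10}$$
Define the table
$$\widetilde Q(s,a)=\frac1{2h}+\frac12\,a\,x_s\sigma_s\,g(s)\quad(s\in\mathcal C),\qquad \widetilde Q(s,a)=\frac1{2h}\quad(s\notin\mathcal C).\tag{11}$$
The table reveals only the products $x_s\sigma_s$. Neither the table nor admissibility depends on $x_z$. The following lemma, proved in Section B.1, is the main step.

**Lemma 4.** *If $(\pi,\sigma)$ is admissible, there are $P\in\mathcal P_x$ and $\phi$ with $\|\phi\|_\infty\le1/5$ such that $\widetilde Q$ is the exact Q-function of $\pi$ in $\mathrm{MDP}(P,\phi)$.*

**Step 2: Verifying the assumptions.** An *$(x,M)$-game* is a game whose MDP at population $\mathcal L$ is $\mathrm{MDP}(P_\chi,\phi_\chi)$, where $\chi=\mathcal L(\mathsf c)$, $P_\chi\in\mathcal P_x$, and
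$$\max_{s,a}\|P_\chi(\cdot|s,a)-P_{\chi'}(\cdot|s,a)\|_1\le M|\chi-\chi'|.$$
Call $z,\mathsf c,y_{+1},y_{-1}$ the *visible* states. The next lemma is proved in Section B.2.

**Lemma 5.** *For any $M,\zeta>0$, the states can be placed in Euclidean space, independently of $x$, so that the following hold for the kernel $k(s,s')=\exp(-\|s-s'\|_2^2)$.*

*(i) Distributions that agree on the visible states have embeddings within distance $\zeta$.*

*(ii) Every $(x,M)$-game lies in $\mathcal G(K,\lambda)$, with $d_0=d_1=0$, $C_\rho=\overline C_\rho=1$ and $\rho^*(z)\ge h$.*

*(iii) If $x_z\ne x'_z$, the equilibrium embeddings of an $(x,M)$-game and an $(x',M)$-game are at least $h/6$ apart.*

We fix this placement for $M=4/(h\underline\beta\gamma^T)$ and the algorithm's accuracy $\zeta$. All inputs to the algorithm are now fixed.

**Step 3: Simulating the feedback.** In every $(x,M)$-game, one population step under a policy $\pi'$ satisfies
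$$\mathcal L^+(z)=h,\qquad \mathcal L^+(\mathsf c)=\gamma\mathcal L(\mathsf c),\qquad \mathcal L^+(y_a)=\gamma\mathcal L(y_a)+\tfrac\gamma2\mathcal L(z)\pi'(a|z).\tag{12}$$
By (4) and (12), the visible masses at time $t$ are determined by the algorithm's own choices. Let $\widehat{\mathcal L}_t$ be the distribution with these visible masses and all remaining mass on $o$.

Draw $(x_s)_{s\in\mathcal C}$ uniformly. Independently, draw patterns $\sigma^0,\dots,\sigma^{T-1}$ with independent entries of mean $b$. Run the algorithm, answering in iteration $t$ with the table (11) for $\sigma^t$ and with the embedding of $\widehat{\mathcal L}_{t+1}$. The next lemma is proved in Section B.3.

**Lemma 6.** *With positive probability, $(\pi_t,\sigma^t)$ is admissible for every $t<T$.*

**Step 4: Constructing the two games.** Fix an outcome as in Lemma 6, and either value of $x_z$. For each $t<T$, Lemma 4 gives an MDP in which the $t$-th table is the exact Q-function of $\pi_t$. The clock masses
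$$\chi_t=\widehat{\mathcal L}_t(\mathsf c)=\tfrac12\prod_{l<t}(1-h\beta_l)$$
satisfy $\chi_t-\chi_{t+1}\ge h\underline\beta\gamma^T/2=2/M$.

Assign the $t$-th MDP to $\chi=\chi_t$. Interpolate $(P,\phi)$ linearly between consecutive points, and extend it constantly beyond the endpoints. The transitions then have Lipschitz constant at most $2/\min_t(\chi_t-\chi_{t+1})\le M$, so this is an $(x,M)$-game. For $\beta_t=1/(t+1)$, this constant is $O(KT^2)$.

By induction on $t$, the true population agrees with $\widehat{\mathcal L}_t$ on the visible states. Hence the simulated tables are exact, and the simulated observations are valid by Lemma 5(i). The algorithm therefore returns the same output in the games with $x_z=1$ and $x_z=-1$.

The two equilibrium policies differ at $z$ by at least $1$ in $\ell_1$, and $\rho^*(z)\ge h$ in both games. So $D(\widehat\pi,\pi^*)\ge h/2$ in one of them. By Lemma 5(iii), $\|\widehat\mu-\mu^*\|_{\mathcal H}\ge h/12$ in one of them. Both bounds exceed $1/(2K)$.

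Finally, replacing $\phi_\chi$ by zero makes the reward (9) independent of the population. It leaves the transitions unchanged and subtracts $\phi_\chi(s)$ from every $Q^\pi(s,a)$. An algorithm that uses only differences between actions behaves as before. ∎

### B.1 Proof of Lemma 4

Use the layers of $\sigma$, with $\tau$ to be chosen, and put $\sigma_z=0$. At each state define
$$\widetilde V=\langle\widetilde Q,\pi\rangle+\lambda\mathbb H(\pi),\qquad A=\langle\widetilde Q,\pi^x\rangle+\lambda\mathbb H(\pi^x)-\widetilde V.$$
Let $u$ solve $u=A+\gamma P^{\pi^x}u$. This function does not depend on $\tau$. We will choose $\tau(s)\in[0,1]$ so that
$$\gamma Pu(s,x_s)-\gamma Pu(s,-x_s)=(1-\sigma_s)g(s)\qquad(s\in\mathcal C\cup\{z\}).\tag{13}$$

*Equation (13) suffices.* Together with (11), it shows that $\widetilde Q+\gamma Pu-\lambda\log\pi^x$ does not depend on the action. This also holds at passive states. Averaging under $\pi^x$ identifies its value as $\widetilde V+A+\gamma P^{\pi^x}u=\widetilde V+u$.

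Set $\phi=\widetilde V+u-\frac1{2h}$. Then (9) becomes $r=\widetilde Q-\gamma P\widetilde V$, so $(\widetilde Q,\widetilde V)$ solves (1) for $\pi$. Moreover, $\|A\|_\infty\le g_I+\lambda$ gives
$$\|\phi\|_\infty\le(g_I+\lambda)(1+1/h)\le1/5.$$

*Layer sums.* Let $v=u-u(o)$. All states are reset at the same rate, so
$$v=A-A(o)+\gamma^2P_0^{\pi^x}v.\tag{14}$$
Put $U_j=\sum_{s\in S_j}w(s)v(s)$ and $U_{I+1}=0$. For $s\in S_j$ with $j\ge0$, equation (14) reads $v(s)=A(s)-A(o)+U_{j+1}/m_j$. Therefore
$$U_j=\sum_{l\ge j}\sum_{s\in S_l}w(s)\big(A(s)-A(o)\big)\qquad(j\ge0).$$
At passive states $0\le A\le\lambda\log2$. On the core, $A=(q-q^*)\sigma g+\lambda(\mathbb H(\pi^x)-\mathbb H(\pi))$. By (6), $A(s)-A(o)\ge q(s)\sigma_sg(s)-2\lambda$ there, and so
$$U_j\ge\sum_{l\ge j}\sum_{s\in S_l}w(s)\big(q(s)\sigma_sg(s)-2\lambda\big).\tag{15}$$

We use three estimates to bound this sum.

- By (10), a whole class $\mathcal C_i$ contributes at least $bw_ig_i/4$ to the sum of $wq\sigma g$.
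- Its truthful states alone contribute $w_ig_i\,\mathrm{av}_i(q(1+\sigma)/2)\ge w_ig_i/8$.
- For $j\ge0$, we have $2\lambda\sum_{i>j}w_i\le2\lambda w_j/h=g_0w_j$.

Let $1\le j\le I-L$. The layers after $S_j$ consist of the truthful states of classes $j+1,\dots,j+L$ and all states of later classes. For $j<i\le j+L$ we have $w_i\ge w_j/2$ and $g_i\ge g_{j+L}/2$. By (15) and (7),
$$U_{j+1}\ge\frac L{32}w_jg_{j+L}-g_0w_j\ge3w_jg_{j+L}\ge2m_jg_{j+L}.\tag{16}$$
The sums (15) for $U_0$ and $U_1$ contain all of $\mathcal C_I$. Every other class appears either in full or through its truthful part. Thus
$$\min\{U_0,U_1\}\ge bw_Ig_I/4-g_0\ge5Lg_0.\tag{17}$$

*Choice of $\tau$.* For a core state $s\in S_j$, the left side of (13) equals $\tau(s)U_{j+1}/m_j$. Take $\tau(s)=0$ at truthful states and $\tau(s)=2g(s)m_j/U_{j+1}$ at reversed states.

A reversed state in a layer $j\ge1$ has class $j+L\le I$, so $\tau(s)\in[0,1]$ by (16). A reversed state in $S_0$ has $g(s)\le2g_0$, so $\tau(s)\in[0,1]$ by (17) and $m_0\le L$.

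At $z$, the left side of (13) equals $\tau(z)U_0/(4L)+\iota$, where $\iota=\frac{\gamma^2}2(v(y_{x_z})-v(y_{-x_z}))$. By (14), $v(y_a)=(A(y_a)-A(o))/(1-\gamma^2)$, so $|\iota|\le\lambda/(2h)=g_0/4$. Take $\tau(z)=4L(g_0-\iota)/U_0$, which lies in $[0,1]$ by (17). ∎

### B.2 Proof of Lemma 5

*Placement.* For a small $\xi>0$, define
$$\omega_z=\omega_{\mathsf c}=1,\qquad \omega_{y_{\pm1}}=h,\qquad \omega_s=\xi/w(s)\ \ (s\in\mathcal C),\qquad \omega_o=\xi^2,$$
and let $\|f\|_\omega^2=\sum_s\omega_sf_s^2$. Put $\varrho=\max_{s\in\mathcal C\cup\{o\}}\sqrt{\omega_s}$. Any $f$ supported on $\mathcal C\cup\{o\}$ satisfies $\|f\|_\omega\le\varrho\|f\|_1$. Choose $\xi\le h$ so small that
$$\sum_s\omega_s\le3,\qquad \Big(1+\frac1h\Big)(\xi^2+I\xi)\le h,\qquad \varrho\le\min\Big\{\frac\zeta2,\ \frac h{4M},\ \frac{w_I}{4Ln}\Big\}.\tag{18}$$

Let $\psi_s=\sqrt{1-h\omega_s/12}$. Place $s$ on its own coordinate axis of $\mathbb R^{|\mathcal S|}$, at distance $\sqrt{\log(1/\psi_s)}$ from the origin. Then $k(s,s')=\psi_s\psi_{s'}$ for $s\ne s'$. For a signed measure $f$ of total mass zero,
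$$\|\mu_f\|_{\mathcal H}^2=\frac h{12}\|f\|_\omega^2+\Big(\sum_s(1-\psi_s)f_s\Big)^2.$$
Since $0\le1-\psi_s\le h\omega_s/12$, the Cauchy–Schwarz inequality gives
$$\frac h{12}\|f\|_\omega^2\le\|\mu_f\|_{\mathcal H}^2\le\frac h{12}\Big(1+\frac h4\Big)\|f\|_\omega^2.\tag{19}$$
Distributions that agree on the visible states are therefore within $2\varrho\le\zeta$ in $\mathcal H$, which proves (i). The Gaussian kernel satisfies Assumption 1.

*Assumptions 2, 4 and 5.* The optimal policy is always $\pi^x$, so $d_1=0$. For a kernel built from $(\sigma,\tau)$, equation (3) gives $\rho(z)=h/2+\gamma h\ge h$. For $s'\in S_{j+1}$ it gives $\rho(s')=\rho(S_j)w(s')/m_j$. Hence
$$\rho(s)=\frac{\rho(z)w(s)}{4L}\ \ (s\in\mathcal C),\qquad \rho(y_a)=\frac{\gamma^2\rho(z)\pi^x(a|z)}{2(1-\gamma^2)},\qquad \rho(\mathsf c)=\frac h{2(1-\gamma^2)},$$
and $o$ carries the remaining mass. None of these values depends on $(\sigma,\tau)$. Equation (3) is affine in $P$, so the same $\rho$ solves it throughout $\mathcal P_x$. Thus $d_0=0$ and $C_\rho=\overline C_\rho=1$.

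*Dependence of $\Gamma_2$ on the policy.* Changing the policy at $z$ moves $\Gamma_2$ by at most $\|\pi(\cdot|z)-\pi'(\cdot|z)\|_1$. At a core state $s$, the two transition laws agree on the visible states, so the change is at most $\varrho\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Passive states contribute nothing. Since $1\le\rho(z)/h$ and $\varrho\le\rho(s)/h$, we may take $d_2=1/h$.

*Dependence of $\Gamma_2$ on the population.* We claim that, for every policy $\pi$ and every $f$,
$$\|fP_0^\pi\|_\omega^2\le(1+h)\|f\|_\omega^2.\tag{20}$$
By convexity it suffices to consider a kernel built from one pair $(\sigma,\tau)$. Let $f'=fP_0^\pi$ and $F=\sum_{s\in\mathcal C}\omega_sf_s^2$. Then $f'_z=0$ and $f'_{\mathsf c}=f_{\mathsf c}$. For $-1\le j<I$, inequality (8) and Cauchy–Schwarz give
$$\sum_{s\in S_{j+1}}\frac{(f'_s)^2}{w(s)}=\frac1{m_{j+1}}\Big(\sum_{s\in S_j}f_s\sum_a\pi(a|s)\theta(s,a)\Big)^2\le\sum_{s\in S_j}\frac{f_s^2}{w(s)}.$$
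So the core contributes at most $F+\xi f_z^2$ to $\|f'\|_\omega^2$.

For the remaining states we use $(c+c')^2\le(1+h)c^2+(1+1/h)c'^2$. The markers contribute at most $(1+h)\big(h\sum_af_{y_a}^2+f_z^2/4\big)$. The idle state contributes at most
$$(1+h)\xi^2f_o^2+\Big(1+\frac1h\Big)\xi^2\Big(\sum_{s\in\mathcal C\cup\{z\}}|f_s|\Big)^2\le(1+h)\xi^2f_o^2+h(f_z^2+F).$$
Here we used (18) and $(\sum_{s\in\mathcal C\cup\{z\}}|f_s|)^2\le(1+I/\xi)(f_z^2+F)$. The total coefficient of $f_z^2$ is at most $\xi+(1+h)/4+h\le1$, which proves (20).

Now let $f=\mathcal L-\mathcal L'$, $\chi=\mathcal L(\mathsf c)$ and $\chi'=\mathcal L'(\mathsf c)$. Then
$$\mathcal LP_\chi^\pi-\mathcal L'P_{\chi'}^\pi=fP_\chi^\pi+\mathcal L'(P_\chi^\pi-P_{\chi'}^\pi).$$
The reset cancels in the first term because $f$ has total mass zero. By (20), that term has $\omega$-norm at most $\gamma\sqrt{1+h}\,\|f\|_\omega\le(1-h/2)\|f\|_\omega$. The second term is supported on $\mathcal C\cup\{o\}$, so its $\omega$-norm is at most $\varrho M|f_{\mathsf c}|\le(h/4)\|f\|_\omega$. By (19), $\Gamma_2(\pi,\cdot)$ has Lipschitz constant at most
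$$(1-h/4)\sqrt{1+h/4}\le1-h/8=1-1/K.$$
In particular, the NE exists and is unique. This proves (ii).

*Separation.* By (12), the equilibrium has $\mathcal L^*(z)=h$ and $\mathcal L^*(y_a)=\gamma\pi^x(a|z)/2$. Changing $x_z$ changes each marker mass by at least $\gamma(1-2h)/2\ge0.49$. By (19), the embeddings differ by at least $0.49\,h/\sqrt6\ge h/6$. This proves (iii). ∎

### B.3 Proof of Lemma 6

Fix an iteration $t$ and a class $i$. Put $Y_s^l=x_s\sigma_s^l$. The policy $\pi_t$ is a function of $Y^{<t}=(Y^0,\dots,Y^{t-1})$. Given $Y^{<t}$, the bits $x_s$ are independent, with means
$$\bar x_s=\tanh\Big(\operatorname{artanh}(b)\sum_{l<t}Y_s^l\Big).$$
The variables $\bar x_s$ are themselves independent, and (5) gives $\mathbb E|\bar x_s|\le2b\sqrt{t+t^2b^2}\le h$. Consider the following four events.

1. $\mathrm{av}_i|\bar x|\le h+1/12$.
2. $\mathrm{av}_i(q)\ge(1-\mathrm{av}_i|\bar x|)/2-1/12$. Given $Y^{<t}$, the variables $q(s)=\pi_t(-x_s|s)$ are independent, with means at least $(1-|\bar x_s|)/2$.
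3. $\mathrm{av}_i(q\sigma^t)\ge b\,\mathrm{av}_i(q)-b/12$. Given $x$ and $Y^{<t}$, the variables $q(s)\sigma_s^t$ are independent, with means $bq(s)$.
4. $|\mathrm{av}_i\sigma^t-b|\le b$.

Each event can fail only if an average of $n$ (conditionally) independent variables in $[-1,1]$ deviates from its mean by at least $b/12$. By Hoeffding's inequality, this has probability at most $2\exp(-nb^2/288)$. Summing over the four events and all $(t,i)$ gives at most $8IT\exp(-nb^2/288)<1$.

When all events hold, $\mathrm{av}_i(q)\ge1/3$, $\mathrm{av}_i(q\sigma^t)\ge b/4$ and $|\mathrm{av}_i\sigma^t|\le2b\le h/2$. So every pair $(\pi_t,\sigma^t)$ is admissible. ∎

## C Proof of Theorem 2

Write $\pi_t^\star=\Gamma_1(\mu_t)$, $\rho_t=\rho_{\mu_t}$, $\ell=\log(|\mathcal A|/\eta)$ and $e_t=\|\mu_t-\mu^*\|_{\mathcal H}$. Define
$$\Phi_t=\mathbb E_{\rho_t}\mathrm{KL}(\pi_t^\star\|\pi_t),\qquad \Phi_t^+=\mathbb E_{\rho_t}\mathrm{KL}(\pi_t^\star\|\pi_{t+1}).$$
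We always have $\Phi_t\le\ell$, $e_t\le2$ and $\|\mu_{t+1}-\mu_t\|_{\mathcal H}\le2\beta_t$.

**Step 1: Convergence of the policy.** All value functions lie in $[0,2K^2]$. Hence $G=Q^{\pi_t}_{\mu_t}-\lambda\log\pi_t$ and $\widehat G=\widehat Q_t-\lambda\log\pi_t$ lie in $[0,B]$. Since $\widetilde\pi_{t+1}\propto\pi_t\exp(\alpha\widehat G)$, at every state
$$\mathrm{KL}(\pi_t^\star\|\widetilde\pi_{t+1})=\mathrm{KL}(\pi_t^\star\|\pi_t)-\alpha\langle\widehat G,\pi_t^\star-\pi_t\rangle+\log\mathbb E_{\pi_t}\exp\big(\alpha(\widehat G-\mathbb E_{\pi_t}\widehat G)\big).$$
As $\alpha B\le1$, the last term is at most $\alpha^2\mathrm{Var}_{\pi_t}\widehat G$. By Lemma 3, its $\rho_t$-average is at most
$$\alpha^2(40K^2B^2\Phi_t+2\varepsilon^2)\le\alpha\lambda\Phi_t/4+\alpha\varepsilon^2/\lambda.$$
Lemma 1, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E_{\rho_t}\langle\widehat G,\pi_t^\star-\pi_t\rangle\ge\lambda\Phi_t-\varepsilon\sqrt{2\Phi_t}\ge\tfrac34\lambda\Phi_t-2\varepsilon^2/\lambda.$$
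Mixing with the uniform policy increases the divergence by at most $-\log(1-\eta)\le2\eta$. Thus
$$\Phi_t^+\le(1-\alpha\lambda/2)\Phi_t+3\alpha\varepsilon^2/\lambda+2\eta.\tag{21}$$
Next, Lemma 2 and Assumptions 2, 4 and 5 give
$$\begin{aligned}\Phi_{t+1}&\le\Phi_t^++\ell\|\rho_{t+1}-\rho_t\|_1+2\ell\,\mathbb E_{\rho_{t+1}}\|\pi_{t+1}^\star-\pi_t^\star\|_1+2\eta\\&\le\Phi_t^++6K^2\ell\beta_t+2\eta.\end{aligned}\tag{22}$$
Suppose that the $N$ iterations preceding time $t$ all use the stepsize $\beta$. Iterating (21) and (22), with $(1-\alpha\lambda/2)^N\le\delta^2$, yields
$$\Phi_t\le\ell\delta^2+\frac{6\varepsilon^2}{\lambda^2}+\frac{12K^2\ell\beta+8\eta}{\alpha\lambda}=\widetilde O\Big(\delta^2+\frac{\varepsilon^2}{\lambda^2}\Big).\tag{23}$$
By (21), a bound of the same order holds for $\Phi_t^+$.

**Step 2: Convergence of the embedding.** Assumption 4, Cauchy–Schwarz and Pinsker's inequality give
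$$D(\pi_t,\pi_t^\star)\le K\sqrt{2\Phi_t},\qquad D(\pi_{t+1},\pi_t^\star)\le K\sqrt{2\Phi_t^+}.\tag{24}$$
Assumptions 2 and 3 give $\|\Gamma_2(\pi_t^\star,\mu_t)-\mu^*\|_{\mathcal H}\le(1-1/K)e_t$. Therefore
$$e_{t+1}\le(1-\beta_t/K)e_t+\beta_tK^2\sqrt{2\Phi_t^+}.\tag{25}$$

In case (a), the bound (23) holds for all $t\ge N$. Hence $e_T\le2(1-\beta/K)^{T-N}+\widetilde O(\delta+\varepsilon/\lambda)$, and the first term is at most $2\delta$.

In case (b), let $J=\lceil2K\log(1/\delta)\rceil$ and consider the times $t=T-j(N+1)$ for $j=J,\dots,1$. Each uses the stepsize $1/2$, and is both preceded and followed by $N$ steps of size $\beta$. By (23) and (25),
$$e_{t+N+1}\le\Big(1-\frac1{2K}\Big)e_t+\widetilde O(\delta+\varepsilon/\lambda)+2N\beta.$$
Since $N\beta=\widetilde O(\delta^2)$ and $(1-\frac1{2K})^J\le\delta$, we again obtain $e_T=\widetilde O(\delta+\varepsilon/\lambda)$.

In both cases (23) holds at time $T$. The bound $D(\pi_T,\pi^*)\le K\sqrt{2\Phi_T}+Ke_T$ completes the proof. ∎

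## D Proof of Corollary 1

Suppose $\kappa<2p$. Fix $K\ge10^5$ with $p(2-C_0/K)>\kappa$, and take $T=\lfloor c_0K^{-6}\lambda^{-2+C_0/K}\rfloor$. As $\lambda\to0$, the proposed bound tends to zero. By Theorem 1, the worst-case error stays at least $1/(2K)$. So $(\kappa,p)$ is not attainable.

Suppose $\kappa\ge2p$. It suffices to prove the bound $\widetilde O((\lambda^2T)^{-p})$. Apply Theorem 2(b) with $\varepsilon=0$ and $\delta=\zeta=T^{-p}/2$. If $T$ meets the threshold, the error is $\widetilde O(T^{-p})$. Otherwise $\lambda^2T=\widetilde O(1)$, and the trivial bound $\mathrm{Err}\le4$ suffices.

For the statement about constant stepsizes, we may assume $\lambda^2T\ge1$. Apply Theorem 2(a) with $\delta=\zeta=(\lambda^2T)^{-1/4}/2$. If $T$ meets the threshold, the error is $\widetilde O(\delta)$. Otherwise $(\lambda^2T)^{1/2}=\widetilde O(1)$, and the trivial bound again suffices. ∎

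## E Proof of Theorem 3

The games of Theorem 1 have constant $\Gamma_1$ and constant $\rho_\mu$, and $D\le W$. They therefore satisfy the modified assumptions with the same constants, and the lower bound on $D$ is also a lower bound on $W$.

The proof of Theorem 2 needs two changes. First,
$$\mathbb E_{\rho^*}[(\rho_\mu/\rho^*)^2]=\mathbb E_{\rho_\mu}[\rho_\mu/\rho^*]\le C_\rho.$$
By Cauchy–Schwarz, $\mathbb E_{\rho_\mu}\|\pi-\pi'\|_1\le K\,W(\pi,\pi')$. So (22) and (23) remain valid.

Second, Cauchy–Schwarz, Pinsker's inequality and $\|\pi-\pi_t^\star\|_1\le2$ give
$$W(\pi,\pi_t^\star)^2\le\overline C_\rho\big(\mathbb E_{\rho_t}\|\pi-\pi_t^\star\|_1^4\big)^{1/2}\le K\big(8\,\mathbb E_{\rho_t}\mathrm{KL}(\pi_t^\star\|\pi)\big)^{1/2}.$$
Using this in place of (24), Step 2 yields the error $\widetilde O(\sqrt{\delta+\varepsilon/\lambda})$.

The characterization of attainable pairs follows as in Appendix D, now with $\delta=\zeta=T^{-2p}/2$. ∎
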